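# One-Step and Multi-Step Errors Multiply: The Minimax Price of a Flawed Model in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-correcting model makes mistakes but does not let them accumulate. This paper determines how much a reinforcement learner gains when its model class contains such a model. Let $T$ be the horizon and scale returns to $[0,1]$. Suppose some unknown model in the class has one-step error $\alpha$ and multi-step error $\beta$ from every real state. The standard guarantees lose order $T\alpha$ or $T\beta$. We give an algorithm that loses $O(T\alpha\beta)$ against the best policy in a given class. It allows stochastic dynamics and feedback policies, and uses polynomially many samples under coverage conditions. A lower bound determines the minimax loss up to a constant, jointly in the horizon, the two errors, the sample budget, and the norm in which errors are measured. Up to logarithms, self-correction raises the tolerable worst-state error from $1/T$ to $1/\sqrt T$, and no further. When errors are only small on average, it saves at most a logarithmic factor.

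## 1 Introduction

Model-based reinforcement learning (MBRL) must usually work with a model class that cannot represent the environment. The classical estimate of the damage is the simulation lemma (Kearns and Singh 2002): an error of $\alpha$ per transition can change a normalized $T$-step return by $T\alpha$. Ross and Bagnell (2012) gave a learner that attains this order for an arbitrary class, given an exploration distribution. The guarantee is empty once $\alpha$ reaches $1/T$.

Talvitie (2014, 2017) observed that some flawed models recover from their mistakes, so that their long-range predictions remain accurate. His H-DAgger-MC algorithm loses order $T$ times a hallucinated error, which upper bounds multi-step error, plus a term for its one-ply planner. The analysis needs deterministic dynamics and a blind rollout policy. He asked whether these restrictions could be lifted and whether stronger planners could benefit. He also noted that the algorithm need not compete with the best-performing model in the class.

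Later work shows why these questions are difficult. Jiang (2024) showed that a multi-step prediction loss can need exponentially many samples even when the data cover every state. Krishnamurthy, Li, and Sekhari (2025) and Li (2026) proved exponential lower bounds for policy search from an exploration distribution. Error amplification is better understood when the task is to imitate one sequence distribution (Rohatgi et al. 2025; Jiang et al. 2026). A planner, however, compares exponentially many policies, and a model's rollouts can be checked against the environment for only a few of them.

This paper shows that, with $N$ samples and errors measured in $L_p$ over starting states, the minimax loss has order

$$
\Lambda=\min\Big\{1,\;T\,\beta^{\,1-1/p}\,\min\Big(\alpha,\frac{\beta}{\log_2 N}\Big)\Big\}. \tag{1}
$$

The upper bound never identifies the self-correcting model. It uses the rollouts of every model in the class to weight real transitions, and makes its value estimates unbiased under all these weightings at once (Section 2). This gives control guarantees with or without an exploration distribution (Section 3). The lower bound applies to every learner, including those that can reset the environment to any state (Section 4). The results concern samples, not computation.

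Several ingredients are borrowed. That a value error and a weight error can multiply is the principle of doubly robust estimation (Robins, Rotnitzky, and Zhao 1994; Kallus and Uehara 2020; Tang et al. 2020). Its optimality for static estimation problems was studied by Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2024). Fitting against a class of weights appears in Uehara, Huang, and Jiang (2020), in Voloshin, Jiang, and Yue (2021), and in multiaccuracy (Hébert-Johnson et al. 2018). Hishinuma and Senda (2021) take weights from a model's own rollouts, and Uehara and Sun (2022) use pessimism over models. The contributions here are a product guarantee for control when the accurate model cannot be identified, and a matching lower bound for interactive learners.

### 1.1 Notation and background

The environment has a finite state set $S$, $A\ge2$ actions, a fixed start $s_0$, and transition kernels $P_0,\dots,P_{T-1}$. Rewards $R_t(s,a)\in[0,1/T]$ are known. No sample bound depends on $|S|$.

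Some elements of $S$, such as garbled screens, may be produced only by models. The *real states* at time $t$ form a set $X_t\subseteq S$, with $s_0\in X_0$, such that the environment maps $X_t$ into $X_{t+1}$. The learner need not know these sets.

A *model* $M$ is a sequence of transition kernels on all of $S$, possibly the same at every time. The learner is given a finite model class $\mathcal C$ and a finite class $\Pi$ of Markov policies, which may be randomized. Let $J(\pi)$ be the expected return. The *loss* of a returned policy $\hat\pi$ is
$$\max_{\pi\in\Pi}J(\pi)-J(\hat\pi).$$
For example, $\Pi$ may consist of the outputs of any fixed planner on the models in $\mathcal C$. The benchmark is then the model that performs best with that planner.

Let $D^\pi_{h,t}(s)$ be the law of $s_t$ under $\pi$ given $s_h=s$, and put $d^\pi_t=D^\pi_{0,t}(s_0)$. A superscript $M$ denotes the same quantity in a model. We call $d^{\pi,M}_t$ the model's *forecast*.

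An *exploration distribution* is a sequence of distributions $\nu_t$ on $X_t$ to which the learner can reset, with $\nu_0$ concentrated on $s_0$. It is *known* if its probabilities can be evaluated. A policy is *$c$-covered* if $d^\pi_t\le c\nu_t$ for all $t<T$.

A *simulator* permits a reset to any time $t$ and state $s$, and refuses if $s\notin X_t$. The *coverability* of $\Pi$ (Xie et al. 2023) is
$$C_{\rm cov}=\max_t\sum_s\max_{\pi\in\Pi}d^\pi_t(s).$$
The returned policy is always executed without resets.

## 2 Bounding value error

Fix a training depth $1\le L\le T$; the case $L=1$ contains the main idea. Divide the horizon into $n=\lceil T/L\rceil$ blocks, starting at $h=0,L,2L,\dots$, and let $h^+=\min(h+L,T)$. Define
$$
(B^\pi_hV)(s)=\mathbf E^\pi\Big[\sum_{t=h}^{h^+-1}R_t(s_t,a_t)+V(s_{h^+})\,\Big|\,s_h=s\Big],
$$
and define $B^{\pi,M}_h$ likewise in $M$. The local error of $M$ is
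$$
e^{\pi,M}_{h,L}(s)=\max_{h\le t\le h^+}\mathrm{TV}\big(D^\pi_{h,t}(s),D^{\pi,M}_{h,t}(s)\big).
$$
Within block $h$, both $\langle\mu,f\rangle=\sum_s\mu(s)f(s)$ and $\|\cdot\|_1$ sum over $X_h$ only. Proofs are deferred to the appendix.

**Lemma 1.** *Let $V_T=0$, and let $V_h:S\to[0,1-h/T]$ at each block start. Then*
$$
V_0(s_0)-J(\pi)=\sum_h\big\langle d^\pi_h,\;V_h-B^\pi_hV_{h^+}\big\rangle .
$$
*Moreover, $|B^{\pi,M}_hV_{h^+}-B^\pi_hV_{h^+}|\le e^{\pi,M}_{h,L}$ on $X_h$.*

### 2.1 One-step prediction error

For $p\in[1,\infty]$, define
$$
\epsilon_L(M)=\max_{\pi\in\Pi}\ \max_{0\le h<T}\ \big\|e^{\pi,M}_{h,L}\big\|_{L_p(\nu_h)} .
$$
For $p=\infty$ we take the maximum over all of $X_h$, so no exploration distribution is involved. Nothing is required of a model started at an unreal state.

The *one-step error* is $\epsilon_1(M)$. Suppose it is at most $\alpha$ with $p=\infty$. Substituting the model's value functions into Lemma 1 gives value error at most $T\alpha$, which is the simulation lemma.

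### 2.2 Multi-step prediction error

The *multi-step error* is $\epsilon_T(M)$. For $p=\infty$ it lies between $\epsilon_1(M)$ and $T\epsilon_1(M)$, and a self-correcting model is near the lower end. For every $p$, the bound $\epsilon_T(M)\le\beta$ implies
$$
\mathrm{TV}(d^\pi_t,d^{\pi,M}_t)\le\beta\qquad\text{for all }\pi\in\Pi\text{ and all }t. \tag{2}
$$

A learner told which model satisfies (2) could optimize over $\Pi$ in it and lose at most $2\beta$. The difficulty is that (2) is a separate claim about each policy. A wrong model may satisfy it for every policy that the learner has time to try.

### 2.3 Hallucinated weights

Write $f=B^\pi_hV$, and let $F$ be an estimate of $f$. If $q$ is a forecast of $d=d^\pi_h$, then
$$
\langle d,F-f\rangle=\langle q,F-f\rangle+\langle d-q,F-f\rangle .
$$
The first term can be measured on real transitions, using weights $q/\nu_h$. The second is a forecast error times a local error. We will make the first term small for every model's forecast while keeping $F$ uniformly close to $f$.

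A training rollout starts at time $h$ and takes uniformly random actions until $h^+$. It supplies
$$
Y=\Big(\prod_{t=h}^{h^+-1}A\,\pi_t(a_t\mid s_t)\Big)\Big(\sum_{t=h}^{h^+-1}R_t+V(s_{h^+})\Big)\in[0,A^L],
$$
which satisfies $\mathbf E[Y\mid s_h]=f(s_h)$. The same rollout serves every $\pi$ and $V$. A refused reset contributes zero to each empirical average.

**Lemma 2.** *Fix $\pi,h,V$, a distribution $\nu$ on $S$, and nonempty closed intervals $I(s)\subseteq[0,1]$. Let $\Phi$ be a finite set of functions bounded in absolute value by $W$ and closed under negation. From $O(W^2A^{2L}\tau^{-2}\log(2|\Phi|/\delta))$ rollouts started from $\nu$, one can compute a function $F$ with $F(s)\in I(s)$ and a number $v$ with the following property. With probability at least $1-\delta$, every $F^\circ$ with $F^\circ(s)\in I(s)$ satisfies*
$$
\max_{\phi\in\Phi}\langle\nu,\phi(F-f)\rangle-\tau\;\le\;v\;\le\;\max_{\phi\in\Phi}\langle\nu,\phi(F^\circ-f)\rangle+\tau .
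$$

### 2.4 A tighter bound

Algorithm 1 takes a band width $\theta\in[0,1]$, a slack $\kappa\ge0$, a coverage level $c\ge1$, and a precision $\tau\in(0,1)$. Put $W=c/\tau$. It samples from distributions $\nu_h$ and $\xi_h$ with $\nu_h\le2\xi_h$. When an exploration distribution is supplied, $\xi=\nu$.

It also takes, for each $\pi$, a family $\mathcal W_\pi=\{w^{\pi,M}:M\in\mathcal C\}$ of weights $w_h:S\to[0,\infty]$. We require $\nu_h(w_h>W)\le1/W$. The *plain weights* are
$$w^{\pi,M}_h=d^{\pi,M}_h/\nu_h,$$
with value $\infty$ whenever the denominator is zero. They meet the requirement by Markov's inequality.

> **Algorithm 1: Hallucinated Calibration**
>
> A candidate is a triple $(\pi,M,w)$ with $\pi\in\Pi$, $M\in\mathcal C$ and $w\in\mathcal W_\pi$. Each has its own value functions, starting from $V_T=0$. Process the blocks backward, drawing fresh rollouts for each block. For each remaining candidate:
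>
> 1. **Predict.** Let $g=B^{\pi,M}_hV_{h^+}$ and $I(s)=[g(s)-\theta,g(s)+\theta]\cap[0,1-h/T]$. Write $f=B^\pi_hV_{h^+}$ for the unknown true backup.
> 2. **Screen.** For each $M'\in\mathcal C$, let $g'=B^{\pi,M'}_hV_{h^+}$ and $\sigma=\operatorname{sgn}(g-g')\mathbf 1\{|g-g'|>2\theta\}$. Estimate $c\langle\xi_h,\sigma(g-f)-\theta|\sigma|\rangle$ to within $\tau$. Discard the candidate if any estimate exceeds $\kappa+\tau$.
> 3. **Calibrate.** Apply Lemma 2 on $\nu_h$ with the tests $\pm w_h\mathbf 1\{w_h\le W\}$ and $\pm\min(w'_h,c)$ for all $w'\in\mathcal W_\pi$. Discard the candidate if $v>\kappa+\tau$.
> 4. **Store.** Set $V_h=F$ where $w_h\le W$. Elsewhere use the lower endpoint of $I(s)$ in *cautious* mode and the upper endpoint in *optimistic* mode.
>
> Let $\hat J(\pi)$ be the minimum (cautious) or maximum (optimistic) of $V_0(s_0)$ over the surviving candidates for $\pi$.

Given the data from later blocks, all targets and tests in a block are fixed. There are $|\Pi||\mathcal C|^2$ candidates, each with $O(|\mathcal C|)$ tests. By Hoeffding's inequality, Lemma 2 and a union bound,
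$$
O\big(c^2A^{2L}\tau^{-4}\log(2T|\mathcal C||\Pi|/\delta)\big) \tag{3}
$$
rollouts per block make all estimates meet their specifications with probability $1-\delta$. The next two lemmas hold on that event. Write $\Delta(d,\mu)=\sum_s(d(s)-c\mu(s))_+$ for the mass of $d$ that $\mu$ fails to cover.

**Lemma 3.** *Fix $\pi$. Suppose some $M^\circ\in\mathcal C$ and $w^\circ\in\mathcal W_\pi$ satisfy, at every block start,*
$$
c\big\langle\xi_h,(e^{\pi,M^\circ}_{h,L}-\theta)_+\big\rangle\le\kappa,
\qquad
\big\|\min(w^\circ_h,c)\nu_h-\min(d^\pi_h,c\nu_h)\big\|_1\le\eta .
$$
*Then, in either mode, every surviving candidate for $\pi$ has*
$$
|V_0(s_0)-J(\pi)|\le n(4\theta\eta+10\kappa+10\tau)+\sum_h\big(6\theta\,\Delta(d^\pi_h,\nu_h)+\Delta(d^\pi_h,\xi_h)\big).
$$

Thus a candidate built on a wrong model is also accurate, provided it survives and its policy is covered. For uncovered policies we have a one-sided bound.

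**Lemma 4.** *Use plain weights and $\kappa=0$. Suppose $\epsilon_L(M^\circ)\le\theta$ and $\epsilon_T(M^\circ)\le\beta$ with $p=\infty$. Then every $\pi\in\Pi$ has a surviving candidate, and*
$$
\begin{aligned}
\hat J(\pi)&\le J(\pi)+n(4\theta\beta+2\tau)&&\text{in cautious mode,}\\
\hat J(\pi)&\ge J(\pi)-n(4\theta\beta+2\tau)&&\text{in optimistic mode.}
\end{aligned}
$$

## 3 Calibrated DAgger

Throughout this section, some unknown $M^\circ\in\mathcal C$ has $\epsilon_L(M^\circ)\le\alpha_L$ and $\epsilon_T(M^\circ)\le\beta$. The learner is given $\alpha_L,\beta\in(0,1]$ and $\varepsilon,\delta\in(0,1)$.

With an exploration distribution, one pass suffices: run Algorithm 1 cautiously and return a maximizer $\hat\pi$ of $\hat J$.

**Theorem 5.** *With $A^{2L}\operatorname{poly}(T,c,1/\varepsilon,\log(2|\mathcal C||\Pi|/\delta))$ transitions, each of the following can be achieved with probability at least $1-\delta$.*

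*(a) If $p=\infty$ and $\nu$ is known, then every $c$-covered $\pi\in\Pi$ satisfies*
$$J(\pi)-J(\hat\pi)\le12\,\lceil T/L\rceil\,\alpha_L\,\beta+\varepsilon .$$

*(b) If $p\in[1,\infty]$, $\nu$ is known, and every policy in $\Pi$ is $c$-covered, then the loss is at most*
$$36\,\lceil T/L\rceil\,c^{1/p}\,\alpha_L\,\beta^{1-1/p}+\varepsilon .$$

*(c) In (b), $\nu$ need not be known if $\nu_t=d^\rho_t$ for a given $\rho\in\Pi$. The bound holds with $(2c+1)\beta$ in place of $\beta$, using only episodes from $s_0$.*

At $L=1$, part (a) gives $12T\alpha\beta+\varepsilon$ with polynomially many samples. As in DAgger and H-DAgger-MC, only the comparison policy must be covered. Here the coverage coefficient affects only the sample size.

With a simulator, the learner can construct its own exploration distribution. Algorithm 2 aggregates data in the manner of DAgger, but also resets the environment to states drawn from model forecasts. Those states are useful because their probabilities are known exactly.

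> **Algorithm 2: Calibrated DAgger**
>
> Choose any $\pi_1\in\Pi$. For $k=1,\dots,K-1$:
>
> 1. Run $\pi_k$ from $s_0$. At each block start, use minimum-distance estimation to select a forecast $q_{k,h}\in\{d^{\pi_k,M}_h:M\in\mathcal C\}$.
> 2. Set $\nu_h=\frac1k\sum_{j\le k}q_{j,h}$ and $\xi_h=\frac1{2k}\sum_{j\le k}(q_{j,h}+d^{\pi_j}_h)$.
> 3. Run Algorithm 1 optimistically with plain weights, $\theta=\alpha_L$, $\kappa=0$ and $c=2K$. Let $\pi_{k+1}$ maximize $\hat J$.
>
> Return the uniform mixture of $\pi_1,\dots,\pi_K$.

**Theorem 6.** *Let $p=\infty$. Given a simulator and a bound $C_{\rm cov}$ on coverability, Algorithm 2 has loss at most*
$$30\,\lceil T/L\rceil\,\alpha_L\,\beta+\varepsilon$$
*with probability at least $1-\delta$. It makes $A^{2L}\operatorname{poly}(T,C_{\rm cov},1/\varepsilon,\log(2|\mathcal C||\Pi|/\delta))$ simulator calls.*

Deeper training rollouts reduce the number of blocks, at a sample cost exponential in the depth. The next section shows that no other use of the samples does better.

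## 4 A matching lower bound

Fix $p\in[1,\infty]$ and parameters satisfying
$$
T\ge32,\qquad 0<\alpha\le\beta\le\min(1,T\alpha),\qquad 2\le N\le2^{T/8}. \tag{4}
$$
In the *Ticket game*, the agent occasionally receives a ticket, dials a code, and may win if the ticket then passes a check. Set
$$
m=\frac{\beta}{16},\quad r=m^{1-1/p},\quad \ell=\Big\lceil\frac m\alpha\Big\rceil,\quad k=\lceil\log_2 (8N+8)\rceil,\quad Z=16(N+1)^2 .
$$

The actions are $0$ and $1$. The states, all of them real, are *idle*, *won*, and the tickets
$$(u,y,z,b)\in\mathbb F_2^k\times\mathbb F_2^k\times[Z]\times\mathbb F_2 .$$
The start is *idle*, and *won* is absorbing. Stage $j$ has a secret code $x_j\in\mathbb F_2^k$ and a secret table $\Gamma_j:\mathbb F_2^k\times[Z]\to\mathbb F_2$. Its check function is
$$\psi_j(u,y,z)=u\cdot y+\Gamma_j(u,z)\pmod 2 .$$
A stage has four phases. States not mentioned in a phase stay unchanged.

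1. **Entry, $\ell$ steps.** At each step, *idle* becomes a ticket with probability $m/\ell$. The triple $(u,y,z)$ is uniform, and $b=\psi_j(u+x_j,y,z)$.
2. **Dialing, $k$ steps.** The $i$th action is added to the $i$th coordinate of a ticket's $u$.
3. **Checking, $\ell$ steps.** A ticket is *valid* if $b=\psi_j(u,y,z)$. At each step, a valid ticket becomes *won* with probability $r/\ell$.
4. **Clearing, one step.** Any ticket becomes *idle*.

A stage lasts
$$\lambda=2\ell+k+1\le\frac{\beta}{8\alpha}+\log_2N+8\le T/2$$
steps. An agent that starts a stage idle and dials its code wins in that stage with probability
$$
q=\big(1-(1-m/\ell)^\ell\big)\big(1-(1-r/\ell)^\ell\big)\in[mr/4,\;mr].
$$
There are $G=\min\{\lfloor T/(2\lambda)\rfloor,\lfloor1/(2q)\rfloor\}\ge1$ stages, after which all states stay fixed. The reward is $1/T$ in *won* at times $t\ge\lfloor T/2\rfloor$, and zero otherwise.

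Let $\Pi$ contain all $2^T$ action sequences. For $t\ge1$, let $\nu_t$ spread mass $m$ uniformly over tickets and split the rest equally between *idle* and *won*. For each list of codes $x$, the class $\mathcal C$ contains the game $M_x$ with those codes and all tables zero. Thus $|\mathcal C|\le2^T$.

**Lemma 7.** *For all codes $x$ and all tables, every policy in $\Pi$ is $4$-covered, and $\epsilon_1(M_x)\le\alpha$ and $\epsilon_T(M_x)\le\beta$. The model $M_x$ gives the exact value of every policy in $\Pi$. Dialing $x$ is optimal from $s_0$, among all policies, in both $M_x$ and the environment.*

The class therefore contains a model that plans perfectly. Its errors in issuing and checking tickets cancel. The learner cannot find it, because the table hides the code.

**Theorem 8.** *Assume (4). Every learner that samples at most $N$ transitions from a simulator has expected loss at least $2^{-20}\Lambda$ on some Ticket game. This holds even if it returns a randomized, history-dependent policy outside $\Pi$.*

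### 4.1 Impact of self-correction

Consider all instances with two actions, $|\mathcal C|,|\Pi|\le2^T$, a known $\nu$ that $4$-covers $\Pi$, and some model with $\epsilon_1\le\alpha$ and $\epsilon_T\le\beta$. Let $\mathcal L$ be the smallest worst-case expected loss attainable on these instances with $N$ transitions.

**Theorem 9.** *There are absolute constants $c_0,c_1$ such that, for every $p\in[1,\infty]$, if (4) holds and $N\ge(T/\alpha)^{c_0}$, then*
$$2^{-20}\Lambda\le\mathcal L\le c_1\Lambda .$$
*This holds both with resets to $\nu$ and with a simulator.*

For polynomial sample budgets in this range, the theorem gives the following picture. All losses are capped at one.

| Errors measured | Multi-step assumption | Minimax loss | Loss vanishes when |
|---|---|---|---|
| At the worst state | none beyond $\beta=\min(1,T\alpha)$ | $(T\alpha)^2$ | $\alpha\ll1/T$ |
| At the worst state | $\beta=\Theta(\alpha)$ | $T\alpha^2/\log N$ | $\alpha\ll\sqrt{(\log N)/T}$ |
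| On average | $\beta=\Theta(\alpha)$ | $T\alpha/\log N$ | $\alpha\ll(\log N)/T$ |

The first row shows that the simulation lemma does not give the optimal loss against a policy class, even without self-correction. The second gives the gain from self-correction, now for stochastic dynamics and arbitrary planners. The third shows that average multi-step accuracy is not enough: no algorithm can use it to improve the order of the Ross–Bagnell guarantee by more than $\log N$.

## 5 Conclusions and future work

One-step and multi-step accuracy play different roles. A locally accurate model confines each backup to a narrow band. An accurate forecast tells the learner where the remaining bias matters. Worst-state errors then multiply, and equation (1) gives the exact order of the loss for every $L_p$ measure of error.

Several limits remain. The algorithms enumerate $\mathcal C$ and $\Pi$, and we do not claim that they are computationally efficient. Theorem 6 needs a simulator, and the optimal loss with neither resets nor an exploration policy is open. The lower bound uses a model that is accurate for the policies in $\Pi$; accuracy for every possible feedback policy is a stronger assumption and might permit a smaller loss. Finally, total variation charges for mistakes in irrelevant parts of the state. A version of (1) that ignores those mistakes would apply to more image-based models.

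## Appendix: Proofs

Besides the Hoeffding and Azuma inequalities, we use two standard results.

- **Exponential weights** (Freund and Schapire 1997). With $E$ experts, $K$ rounds, and gains in $[-b,b]$, the average gain of the algorithm's mixtures is at least that of the best expert minus $O(b\sqrt{\log E/K})$, for every gain sequence.
- **Minimum-distance estimation** (Devroye and Lugosi 2001, Chapter 6). Given $E$ known distributions and $O(\tau^{-2}\log(2E/\delta))$ samples from $d$, one can select a distribution whose total variation distance from $d$ is at most three times the best distance plus $\tau$, with probability $1-\delta$.

### Proof of Lemma 1

The quantity $\langle d^\pi_h,B^\pi_hV_{h^+}\rangle$ equals the expected reward in block $h$ plus the expectation of $V_{h^+}$ under $d^\pi_{h^+}$. The sum therefore telescopes.

For the second claim, write $e=e^{\pi,M}_{h,L}(s)$. Each of the $h^+-h$ expected rewards changes by at most $e/T$. The expectation of $V_{h^+}$ changes by at most $e(1-h^+/T)$. These sum to at most $e$. ∎

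### Proof of Lemma 2

Run exponential weights over $\Phi$, using one fresh rollout $(s_i,Y_i)$ in each of $K$ rounds. Let $\bar\phi_i$ be the current mixture of tests. Before seeing rollout $i$, define $F_i(s)$ as the lower endpoint of $I(s)$ if $\bar\phi_i(s)\ge0$, and as the upper endpoint otherwise. Then $\bar\phi_iF_i\le\bar\phi_iF^\circ$ pointwise for every admissible $F^\circ$.

Give test $\phi$ the gain $u_i(\phi)=\phi(s_i)(F_i(s_i)-Y_i)$, or zero if the reset was refused. This has absolute value at most $WA^L$ and conditional mean $\langle\nu,\phi(F_i-f)\rangle$. Return
$$F=\frac1K\sum_iF_i,\qquad v=\max_\phi\frac1K\sum_iu_i(\phi).$$

Take $K$ of the stated order. With probability $1-\delta$, Azuma's inequality puts the average gain within $\tau/2$ of its average conditional mean, for each fixed test and for the sequence $(\bar\phi_i)$. The statement for fixed tests gives the left inequality. The average regret is also at most $\tau/2$, so
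$$
v\le\frac1K\sum_i\langle\nu,\bar\phi_i(F_i-f)\rangle+\tau
\le\frac1K\sum_i\langle\nu,\bar\phi_i(F^\circ-f)\rangle+\tau .
$$
This gives the right inequality. ∎

### Proof of Lemma 3

Fix a surviving candidate $(\pi,M,w)$ and a block, and drop the index $h$. Put
$$d=d^\pi_h,\qquad g^\circ=B^{\pi,M^\circ}_hV_{h^+},\qquad \chi=(e^{\pi,M^\circ}_{h,L}-\theta)_+ .$$
By Lemma 1, $|g^\circ-f|\le\theta+\chi$.

*Local accuracy.* The candidate passed the screen against $M^\circ$, so
$$c\langle\xi,\sigma(g-f)-\theta|\sigma|\rangle\le\kappa+2\tau .$$
Wherever $\sigma\ne0$,
$$\sigma(g-f)-\theta=|g-g^\circ|+\sigma(g^\circ-f)-\theta\ge|g-g^\circ|-2\theta-\chi .$$
Hence $c\langle\xi,(|g-g^\circ|-2\theta)_+\rangle\le2\kappa+2\tau$.

Let $\zeta=(|g-f|-3\theta)_+$. Then $\zeta\le1$ and $\zeta\le(|g-g^\circ|-2\theta)_++\chi$. Since $|F-g|\le\theta$,
$$
|F-f|\le4\theta+\zeta,\qquad c\langle\xi,\zeta\rangle\le3\kappa+2\tau . \tag{5}
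$$

*Changing the measure.* Let $q=\min(w^\circ,c)\nu$. Calibration included the tests $\pm\min(w^\circ,c)$, so
$$|\langle q,F-f\rangle|\le\kappa+2\tau .$$
By hypothesis, $\|d-q\|_1\le\eta+\Delta(d,\nu)$. Also $q\le2c\xi$ and $d\le c\xi+(d-c\xi)_+$. Thus (5) gives
$$\langle|d-q|,\zeta\rangle\le3c\langle\xi,\zeta\rangle+\Delta(d,\xi)\le9\kappa+6\tau+\Delta(d,\xi).$$
Combining these bounds,
$$
|\langle d,F-f\rangle|\le4\theta\big(\eta+\Delta(d,\nu)\big)+10\kappa+8\tau+\Delta(d,\xi).
$$

*The stored function.* The function $V_h$ differs from $F$ only on $U=\{w>W\}$, and there by at most $2\theta$. Moreover,
$$d(U)\le c\nu(U)+\Delta(d,\nu)\le\tau+\Delta(d,\nu).$$
Replacing $F$ by $V_h$ therefore adds at most $2\tau+2\theta\Delta(d,\nu)$. Sum over blocks using Lemma 1. ∎

### Proof of Lemma 4

Consider the candidate $(\pi,M^\circ,w^{\pi,M^\circ})$. By Lemma 1, $f(s)\in I(s)$ at every real state in every block. Each screening quantity is therefore at most zero. Taking $F^\circ=f$ on real states in Lemma 2 gives $v\le\tau$. So the candidate survives.

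Let $U=\{w_h>W\}$. Outside $U$ we have $w_h\nu_h=d^{\pi,M^\circ}_h$, so the candidate's own test gives
$$\big|\langle d^{\pi,M^\circ}_h,\mathbf 1_{U^c}(F-f)\rangle\big|\le2\tau .$$
Since $|F-f|\le2\theta$, inequality (2) yields
$$\big|\langle d^\pi_h,\mathbf 1_{U^c}(F-f)\rangle\big|\le2\tau+4\theta\beta .$$
At real states in $U$, we have $V_h\le f$ in cautious mode and $V_h\ge f$ in optimistic mode. Lemma 1 gives the claimed inequality for this candidate. Taking the minimum or maximum over survivors, respectively, preserves it. ∎

### Proof of Theorem 5

Take $\xi=\nu$ and $\tau=\varepsilon/(20n)$. The sample bound follows from (3). The map $a\mapsto\min(a,c\nu_h(s))$ is $1$-Lipschitz, so (2) gives
$$
\big\|\min(d^{\pi,M^\circ}_h,c\nu_h)-\min(d^\pi_h,c\nu_h)\big\|_1\le2\beta . \tag{6}
$$

(a) Use plain weights, $\theta=\alpha_L$ and $\kappa=0$. For a $c$-covered $\pi$, Lemma 3 applies with $\eta=2\beta$ and no uncovered mass. Together with Lemma 4,
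$$
J(\pi)-n(8\theta\beta+10\tau)\le\hat J(\pi)\le\hat J(\hat\pi)\le J(\hat\pi)+n(4\theta\beta+2\tau).
$$

(b) Use the weights $\min(c,d^{\pi,M}_h/\nu_h)$, and set
$$\theta=\min\{1,\alpha_L(c/\beta)^{1/p}\},\qquad \kappa=c^{1/p}\alpha_L\beta^{1-1/p}.$$
Then $\theta\beta\le\kappa$. Put $e=e^{\pi,M^\circ}_{h,L}$ and $\chi=(e-\theta)_+$. If $p=\infty$ or $\theta=1$, then $\chi=0$. Otherwise $\chi\le e^p\theta^{1-p}$, which gives
$$c\langle\nu_h,\chi\rangle\le c\,\alpha_L^p\,\theta^{1-p}=\kappa .$$

The candidate $(\pi,M^\circ,w^{\pi,M^\circ})$ survives. Indeed, its screening integrands are at most $\chi$. Its calibration tests are bounded by $c$, and the point of $I(s)$ nearest to $f(s)$ is within $\chi(s)$ of $f(s)$. Thus Lemma 2 gives $v\le\kappa+\tau$.

By (6) and Lemma 3, every $\pi\in\Pi$ has
$$|\hat J(\pi)-J(\pi)|\le n(8\theta\beta+10\kappa+10\tau)\le n(18\kappa+10\tau).$$
The loss is at most twice this.

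(c) Use $w^{\pi,M}_h=\min(c,d^{\pi,M}_h/d^{\rho,M}_h)$, and sample from $\nu_h$ by running $\rho$. Algorithm 1 then never evaluates $\nu$. Write $w^\circ=w^{\pi,M^\circ}_h$, $\nu^\circ=d^{\rho,M^\circ}_h$ and $d^\circ=d^{\pi,M^\circ}_h$. Since $w^\circ\nu^\circ=\min(c\nu^\circ,d^\circ)$, inequality (2) gives
$$
\begin{aligned}
\|w^\circ\nu_h-\min(d^\pi_h,c\nu_h)\|_1
&\le c\|\nu_h-\nu^\circ\|_1+\|\min(c\nu^\circ,d^\circ)-\min(c\nu_h,d^\pi_h)\|_1\\
&\le2c\beta+(2c\beta+2\beta).
\end{aligned}
$$
Repeat (b) with $(2c+1)\beta$ in place of $\beta$. ∎

### Proof of Theorem 6

Take $K=\lceil16nC_{\rm cov}/\varepsilon\rceil$ and $\tau=\varepsilon/(36n)$. Divide the failure probability among all calls to Algorithm 1 and all minimum-distance estimates, using fresh samples for each. The sample bound follows from (3). Assume that all calls succeed.

Fix a block and write $d_k=d^{\pi_k}_h$ and $q_k=q_{k,h}$. By (2), $\mathrm{TV}(d_k,q_k)\le3\beta+\tau$. For the analysis, set $q_K=d^{\pi_K,M^\circ}_h$, which satisfies the same bound. Put $o_k=\min(d_k,q_k)$ and, for $k\ge2$,
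$$
u_{k,h}=\sum_s\big(d_k-\max_{j<k}d_j\big)_+(s),\qquad
u'_{k,h}=\sum_s\big(o_k-\max_{j<k}o_j\big)_+(s).
$$
For each $s$, the summands are increments of a running maximum. Since $o_k\le d_k\le\max_\pi d^\pi_h$,
$$
\sum_{k=2}^Ku_{k,h}\le C_{\rm cov},\qquad\sum_{k=2}^Ku'_{k,h}\le C_{\rm cov}. \tag{7}
$$

Let $\nu,\xi$ be the distributions used to choose $\pi_k$. Because $c=2K$, we have $c\nu\ge\max_{j<k}o_j$ and $c\xi\ge\max_{j<k}d_j$. Also $\|d_k-o_k\|_1=\mathrm{TV}(d_k,q_k)$. Hence
$$\Delta(d_k,\nu)\le3\beta+\tau+u'_{k,h},\qquad\Delta(d_k,\xi)\le u_{k,h}.$$

For any $\pi\in\Pi$, we have $\hat J(\pi)\le\hat J(\pi_k)$. Apply Lemma 4 to $\pi$. Apply Lemma 3 to $\pi_k$, with $\eta=2\beta$ by (6). This gives
$$
J(\pi)-J(\pi_k)\le n(30\alpha_L\beta+18\tau)+\sum_h(6u'_{k,h}+u_{k,h}).
$$
The first policy loses at most one. Averaging over $k$ and using (7) bounds the loss by
$$30n\alpha_L\beta+18n\tau+\frac{7nC_{\rm cov}+1}{K}\le30n\alpha_L\beta+\varepsilon .\qquad∎$$

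### Proof of Lemma 7

*Values.* Suppose an action sequence dials $a$ in stage $j$. A newly issued ticket becomes valid exactly when
$$(a+x_j)\cdot y=\Gamma_j(u+a,z)+\Gamma_j(u+x_j,z).$$
This always holds if $a=x_j$. Otherwise it holds with probability exactly $1/2$, because $y$ is uniform and independent of $(u,z)$. Neither probability depends on the table.

Consequently, starting from *idle* at any time, the environment and $M_x$ assign equal probabilities to *idle*, to *won*, and to the set of tickets at all later times. The values therefore agree. Dialing $x$ makes every issued ticket valid, and actions affect winning only through validity. So dialing $x$ is optimal.

*Coverage.* Under a fixed action sequence, the probability of holding a ticket with a given triple $(u,y,z)$ is at most $m/(4^kZ)$. Each ticket has $\nu_t$-probability $m/(2\cdot4^kZ)$. Both *idle* and *won* have $\nu_t$-probability at least $1/4$. Time zero is covered by definition.

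*One-step error.* During entry, only *idle* has an error, and it is at most $m/\ell\le\alpha$. During checking, only tickets have an error, and it is at most $r/\ell$. Its norm is at most $m^{1/p}r/\ell=m/\ell\le\alpha$. All other transitions agree.

*Multi-step error.* From *won* the error is zero. From *idle* it is at most $m$, because the two laws differ only within the set of tickets, which has probability at most $m$.

From a ticket, the two processes agree until checking. For the rest of that stage their laws differ only in the probability of *won*, which lies in $[0,r]$ in both. In later stages the error is therefore at most $r+m$. After the last stage all transitions agree.

The local error is thus at most $m+r\mathbf 1\{\text{ticket}\}$. Its norm is at most $m+m^{1/p}r=2m\le\beta$. ∎

### Proof of Theorem 8

Draw all codes and tables independently and uniformly. It suffices to bound the average loss.

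*Reduction to one stage.* For the episode in which the returned policy is evaluated, draw the entry and checking coins in advance. Let $E_j$ be the event that at least one entry coin and at least one checking coin succeed in stage $j$. These events are independent, and each has probability $q$.

Dialing the true codes wins exactly when some $E_j$ occurs, and no policy can win otherwise. Let $O_j$ be the event that $E_j$ alone occurs. Since $Gq\le1/2$,
$$\Pr(O_j)=q(1-q)^{G-1}\ge q/2 .$$
On $O_j$, the returned policy receives a ticket in stage $j$, and wins only if it makes that ticket valid. We show that it does so with conditional probability at most $3/4$.

*An ideal experiment.* Fix $j$. Condition on the secrets of the other stages and on evaluation coins for which $O_j$ occurs. These are independent of $(x_j,\Gamma_j)$.

Draw in advance $N+1$ uniform triples $(u_i,y_i,z_i)$. Use the first $N$, as needed, for stage-$j$ tickets issued in training, and the last for the evaluation ticket. The secrets of stage $j$ enter the interaction in only two ways:

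- An issued ticket carries the bit $b_i=(u_i+x_j)\cdot y_i+\Gamma_j(u_i+x_j,z_i)$.
- A checking transition reads one table entry $\Gamma_j(u,z)$.

Call the second kind of access a *probe*. Including the validity check of the evaluation ticket, there are at most $N+1$ probes.

In the ideal experiment, the $b_i$ are independent fair bits and probes read an independent uniform table $\Gamma^\circ$. This experiment is independent of $x_j$. Its training phase is also independent of $z_{N+1}$, so that label is probed during training with probability at most $N/Z$. If it is not, the entry read by the final check is a fresh fair bit. The ideal evaluation ticket is therefore valid with probability at most $1/2+N/Z$.

*Coupling.* The labels $z_i$ are distinct except with probability at most $(N+1)^2/(2Z)$. When they are distinct, construct $\Gamma_j$ from $\Gamma^\circ$ by overwriting each entry $(u_i+x_j,z_i)$ with $b_i+(u_i+x_j)\cdot y_i$. Given $x_j$ and the triples, the resulting table is uniform and every ticket bit is correct. This is therefore a realization of the real experiment.

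The two experiments agree unless an ideal probe hits an overwritten entry. Because the labels are distinct, each probe does so for at most one value of $x_j$. Since the ideal probes and the triples are independent of $x_j$, the probability of a hit is at most $(N+1)2^{-k}$. The real evaluation ticket is thus valid with probability at most
$$
\frac12+\frac NZ+\frac{(N+1)^2}{2Z}+\frac{N+1}{2^k}\le\frac12+\frac1{16}+\frac1{32}+\frac18<\frac34 .
$$

*The loss.* A win is worth at least $1/2$, and the events $O_j$ are disjoint. The expected loss is therefore at least
$$
\frac12\cdot G\cdot\frac q2\cdot\frac14=\frac{Gq}{16}\ge\frac1{16}\min\Big\{\frac14,\frac{qT}{4\lambda}\Big\}.
$$
Finally, $q\ge m^{2-1/p}/4\ge\beta^{2-1/p}/1024$ and $\lambda\le10\max(\beta/\alpha,\log_2N)$. Substituting these bounds gives at least $2^{-20}\Lambda$. ∎

### Proof of Theorem 9

The lower bound follows from Lemma 7 and Theorem 8, since a simulator can implement resets to a known $\nu$.

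For the upper bound, apply Theorem 5(b) with $c=4$ and $\varepsilon=\delta=\alpha^2/2$. Condition (4) implies $\alpha^2\le\Lambda$, so the additive error and the failure event together contribute at most $\Lambda$.

The choice $L=1$, $\alpha_L=\alpha$ gives a main term $O(T\alpha\beta^{1-1/p})$. The choice $L=\lfloor\frac14\log_2N\rfloor$, $\alpha_L=\beta$ gives $O(T\beta^{2-1/p}/\log_2N)$. Use whichever is smaller, and recall that the loss never exceeds one.

In both cases $A^{2L}\le\sqrt N$. The number of transitions is therefore at most $\sqrt N\operatorname{poly}(T/\alpha)$, which is at most $N$ when $c_0$ is a sufficiently large constant. ∎
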